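# A NEAREST POINT PROOF OF THE FRITZ JOHN CONDITIONS FOR DIRECTIONAL PARETO EFFICIENCY IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chelmuş and Durea obtained Fritz John conditions, in terms of limiting coderivatives, for directional Pareto minima of constrained problems with set-valued data. Their setting consists of finite dimensional spaces, Lipschitz-like maps with locally closed graphs, a closed convex cone of directions, and solid closed convex ordering and constraint cones, the ordering cone being pointed. We give a short, self-contained proof of their theorem under the same assumptions. It uses one minimization problem and one triangle inequality, and it also yields complementary slackness.

2010 *Mathematics Subject Classification.* 49J53, 90C29, 90C46.

*Key words and phrases.* Directional Pareto minimality, Fritz John conditions, limiting coderivative, nearest points.

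## 1. Introduction and notation

Directional Pareto efficiency, introduced in [2], compares a point only with the feasible points that can be reached from it along prescribed directions. For finite dimensional problems in which both the objective and the constraint are Lipschitz-like set-valued maps, Chelmuş and Durea proved a Fritz John rule for this notion [1, Theorem 4.5]. The purpose of this note is to give an elementary proof of that theorem. The penalization results of [1, Section 3] are independent of it and are not considered here.

The proof in [1] first shows that minimality excludes the directional openness of an epigraphical map. It then invokes an openness criterion from [4], decouples the two maps by the approximate sum rule for Fréchet normals, and bounds the resulting dual sequences by two further quoted results. Another established approach to multiplier rules of this type is nonconvex separation, followed by a coderivative estimate for Lipschitz-like maps; see [8, Chapter 5], [9] and [3]. For directional minima under geometric constraints, the extremal principle was already used in [2].

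Our argument quotes none of these results. We collect the three cones of the problem in a single convex set, shift this set slightly, and minimize its distance to the product of the two graphs, with a quadratic term added for localization. The unit vector along the line joining the two optimal points carries all the multipliers. To see that they are nontrivial, we rescale the input space beforehand so that both Lipschitz constants equal $1/2$. After this, the triangle inequality is enough.

The ingredients have a history. Minimizing a Euclidean distance between shifted sets plus a quadratic term is Mordukhovich's method of metric approximations [8, Theorem 2.8], which is the closest antecedent of our proof. Related penalty proofs for smooth problems are given in [7] and [5]. A graph is separated from a product of constraint and level sets in [3], for instance. Weighting a product norm by a Lipschitz modulus is the idea behind graph regularity; see [6, Definition 2.4 and Proposition 2.5]. Our contribution is to combine these ideas so that no separation theorem, normal cone calculus or general coderivative estimate has to be established along the way.

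Section 2 contains the definitions and an observation on nearest points. The theorem is proved in Section 3, and Section 4 compares the proof with the other approaches.

Throughout, $X,Y,Z$ are finite dimensional real normed spaces. We write $S_X$, $D_X$ and $X^*$ for the unit sphere, the closed unit ball and the dual of $X$. For $A\subset X$, we denote by $d(\cdot,A)$ the distance to $A$, and we put
$$\operatorname{cone}A:=[0,\infty)A,\qquad A^+:=\{x^*\in X^*\mid x^*(a)\ge0,\ \forall a\in A\}.$$
The set $A$ is locally closed at $\overline x\in A$ if its intersection with some closed ball centered at $\overline x$ is closed. In that case, all points of $\operatorname{cl}A$ sufficiently near $\overline x$ belong to $A$.

A map $F:X\rightrightarrows Y$, with graph $\operatorname{Gr}F$, is Lipschitz-like around $(\overline x,\overline y)\in\operatorname{Gr}F$ with constant $\ell>0$ if
$$F(a)\cap V\subset F(x)+\ell\|x-a\|D_Y$$
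for some neighborhood $V$ of $\overline y$ and all $a,x$ near $\overline x$.

## 2. Directional efficiency and normals to graphs

Let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, and let $Q\subset Z$ be a proper closed convex cone. We study the problem
$$(P_f)\qquad \text{minimize }F(x),\ \text{ subject to }x\in G^{-1}(-Q):=\{x\in X\mid G(x)\cap-Q\neq\emptyset\}.$$
Let $L\subset S_X$ and $M\subset S_Y$ be nonempty closed sets. They are compact and do not contain the origin, so $\operatorname{cone}L$ and $\operatorname{cone}M$ are closed.

**Definition 2.1** ([1, Definition 2.5]). A point $(\overline x,\overline y)\in\operatorname{Gr}F$ with $\overline x\in G^{-1}(-Q)$ is an $(L,M)$-local directional Pareto minimum point for $(P_f)$ if, for some neighborhood $U$ of $\overline x$,
$$\left(F\big(U\cap G^{-1}(-Q)\cap[\overline x+\operatorname{cone}L]\big)-\overline y\right)\cap-\operatorname{cone}M\subset\operatorname{cone}M.$$

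If $M\cap-M=\emptyset$, then $\operatorname{cone}M$ is pointed and the set on the left reduces to $\{0\}$.

**Definition 2.2** (see [8]). A functional $x^*\in X^*$ is a Fréchet normal to $S\subset X$ at $x\in S$, written $x^*\in\widehat N(S,x)$, if
$$x^*(u-x)\le o(\|u-x\|)\quad\text{as }u\to x,\ u\in S.$$
If $S$ is locally closed at $\overline x\in S$, the limiting normal cone $N(S,\overline x)$ consists of the limits of sequences $x_n^*\in\widehat N(S,x_n)$ with $x_n\in S$ and $x_n\to\overline x$. The normal coderivative of $F$ at $(\overline x,\overline y)\in\operatorname{Gr}F$ is given by
$$D^*F(\overline x,\overline y)(y^*):=\{x^*\in X^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(\overline x,\overline y))\}.$$

These objects, as well as the Lipschitz-like property, are unaffected by a change of norms. Whenever the norms are Euclidean, we identify each space with its dual and give products the Euclidean product norm.

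**Lemma 2.3.** *Let $X,Y$ be Euclidean, and let $(a,b)$ be a nearest point of $\operatorname{Gr}F$ to $(x,y)\in X\times Y$. Then:*

(i) $(x-a,y-b)\in\widehat N(\operatorname{Gr}F,(a,b))$;

(ii) *if $d(b,F(x))\le\frac12\|x-a\|$, then $\|(x-a,y-b)\|\le2\|y-b\|$.*

*Proof.* Write $c:=(x,y)$ and $g:=(a,b)$. For $g'\in\operatorname{Gr}F$, the inequality $\|c-g\|^2\le\|c-g'\|^2$ expands to $2\langle c-g,g'-g\rangle\le\|g'-g\|^2$, which gives (i). Since $\{x\}\times F(x)\subset\operatorname{Gr}F$, assertion (ii) follows from
$$\|c-g\|\le d(y,F(x))\le\|y-b\|+d(b,F(x))\le\|y-b\|+\tfrac12\|c-g\|.\qquad\square$$

## 3. Optimality conditions for the functional constrained problem

The following statement is [1, Theorem 4.5], with the equality $z^*(\overline q)=0$ added to the conclusion.

**Theorem 3.1.** *Let $X,Y,Z$ be finite dimensional, and let $L\subset S_X$, $M\subset S_Y$ be nonempty closed sets such that $\operatorname{cone}L$ and $\operatorname{cone}M$ are convex and $M\cap-M=\emptyset$. Let $(\overline x,\overline y)$ be an $(L,M)$-local directional Pareto minimum point for $(P_f)$, let $\overline q\in Q\cap-G(\overline x)$, and let $(v,q)\in\operatorname{int}\operatorname{cone}M\times\operatorname{int}Q$. Suppose that:*

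(i) *$\operatorname{Gr}F$ and $\operatorname{Gr}G$ are locally closed at $(\overline x,\overline y)$ and $(\overline x,-\overline q)$, respectively;*

(ii) *$F$ and $G$ are Lipschitz-like around $(\overline x,\overline y)$ and $(\overline x,-\overline q)$, respectively.*

*Then there exist $x^*\in L^+$, $y^*\in(\operatorname{cone}M)^+$ and $z^*\in Q^+$ such that $y^*(v)+z^*(q)=1$, $z^*(\overline q)=0$ and*
$$x^*\in D^*F(\overline x,\overline y)(y^*)+D^*G(\overline x,-\overline q)(z^*).$$

*Proof.* Put $K:=\operatorname{cone}M$. Keeping the cones fixed, choose Euclidean norms on $X,Y,Z$, and then multiply the norm of $X$ by $2\ell$, where $\ell$ is a common constant in (ii). Both maps are now Lipschitz-like with constant $1/2$. In $X\times Y\times X\times Z$, define
$$\overline w:=(\overline x,\overline y,\overline x,-\overline q),\qquad e:=(0,v,0,0),\qquad\Gamma:=\operatorname{Gr}F\times\operatorname{Gr}G,$$
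$$C:=\{(\overline x+u,\ \overline y-k,\ \overline x+u,\ -p)\mid u\in\operatorname{cone}L,\ k\in K,\ p\in Q\}.$$
The set $C$ is closed and convex, and $\overline w\in C\cap\Gamma$. With $U$ as in Definition 2.1, we have
$$\Gamma\cap(C-te)\cap(U\times Y\times X\times Z)=\emptyset\quad\text{for all }t>0.\tag{3.1}$$
Indeed, a point of this intersection provides a feasible $x\in U\cap[\overline x+\operatorname{cone}L]$ and some $k\in K$ with $\overline y-(k+tv)\in F(x)$. Minimality forces $k+tv=0$, so $v\in K\cap-K=\{0\}$. This is impossible, since $v\in\operatorname{int}K$ and $K\ne Y$.

The function
$$\varphi(c,g):=\|c-g\|+\|c-\overline w\|^2$$
is continuous and has bounded sublevel sets. Hence, for each $n\ge1$, it attains its minimum over $(C-n^{-1}e)\times\operatorname{cl}\Gamma$ at some $(c_n,g_n)$. Since
$$\varphi(c_n,g_n)\le\varphi(\overline w-n^{-1}e,\overline w)\to0,$$
both $c_n$ and $g_n$ tend to $\overline w$. For large $n$, therefore, $g_n\in\Gamma$ by (i), and $c_n\ne g_n$ by (3.1). Along a subsequence,
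$$\xi_n:=\frac{c_n-g_n}{\|c_n-g_n\|}\to\xi=:(x_1^*,-y^*,x_2^*,-z^*),\qquad\|\xi\|=1.$$

*Minimality in $g$.* The point $g_n$ is a nearest point of $\Gamma$ to $c_n$. As $\Gamma$ is a product, the two halves of $g_n$ are nearest points of $\operatorname{Gr}F$ and $\operatorname{Gr}G$ to the corresponding halves of $c_n$. For large $n$, both parts of Lemma 2.3 apply to each half, because $c_n,g_n\to\overline w$ and the Lipschitz constants are $1/2$. Dividing by $\|c_n-g_n\|$ and passing to the limit, we obtain
$$x_1^*\in D^*F(\overline x,\overline y)(y^*),\qquad x_2^*\in D^*G(\overline x,-\overline q)(z^*),\tag{3.2}$$
$$\|(x_1^*,y^*)\|\le2\|y^*\|,\qquad\|(x_2^*,z^*)\|\le2\|z^*\|.\tag{3.3}$$
Since $\xi\ne0$, relation (3.3) shows that $(y^*,z^*)\ne0$.

*Minimality in $c$.* Since $c_n\ne g_n$, the function $\varphi(\cdot,g_n)$ is differentiable at $c_n$, its minimum point over the convex set $C-n^{-1}e$. Thus
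$$\langle\xi_n+2(c_n-\overline w),\ c-n^{-1}e-c_n\rangle\ge0\quad\text{for all }c\in C.$$
In the limit, $\langle\xi,c-\overline w\rangle\ge0$ for all $c\in C$. With $x^*:=x_1^*+x_2^*$, this reads
$$x^*(u)+y^*(k)+z^*(p-\overline q)\ge0\quad\text{for all }(u,k,p)\in\operatorname{cone}L\times K\times Q.$$
Taking $p\in\overline q+Q$ and varying one term at a time gives $x^*\in L^+$, $y^*\in K^+$ and $z^*\in Q^+$. Taking $(u,k,p)=0$ then gives $z^*(\overline q)=0$.

Finally, a nonzero functional that is nonnegative on $K\times Q$ is positive at the interior point $(v,q)$. So $y^*(v)+z^*(q)>0$, and dividing $\xi$ by this number, which preserves (3.2), completes the proof. $\square$

**Remark 3.2.** The interiors of $K$ and $Q$ served only to ensure $v\ne0$ and to normalize the multipliers. If either interior is empty, the same proof with any $v\in K\setminus\{0\}$ gives the conclusion with $(y^*,z^*)\ne0$ in place of $y^*(v)+z^*(q)=1$.

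**Remark 3.3.** When $L=S_X$, it suffices that one of the two maps be Lipschitz-like, as observed in [1, Remark 4.6]. This is also visible in the proof above, where (ii) is used only for (3.3). If $(y^*,z^*)=0$, the available half of (3.3) makes one of $x_1^*,x_2^*$ vanish. The other vanishes because $x_1^*+x_2^*\in S_X^+=\{0\}$, and this contradicts $\|\xi\|=1$.

## 4. Concluding remarks

Compared with [1], the openness criterion is replaced by the existence of a minimum point of $\varphi$. The approximate sum rule is not needed, because the variable $x$ is duplicated in $C$ and the graphs enter only through their product. No boundedness argument is needed either, because the only dual sequence consists of unit vectors.

Relation (3.1) also says that $\Gamma$ and $C$ form an extremal system. One could therefore deduce Theorem 3.1 from the extremal principle [8, Theorem 2.8], the formulas for limiting normals to products and to convex sets, and the coderivative estimate [8, Theorem 1.44]. The gain over that route is one of economy. Keeping $C$ as a constraint reduces its contribution to the first order condition for a differentiable function on a convex set. The normals to the graphs come from nearest points, so they split between the two factors at once. After the rescaling, the coderivative estimate is replaced by the single line that proves Lemma 2.3 (ii).

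Finite dimensionality, which is also assumed in [1, Theorem 4.5], is essential to this method. It provides the Euclidean norms, the minimum points $(c_n,g_n)$ and the convergent subsequence of $(\xi_n)$.

## References

[1] T. Chelmuş and M. Durea, *Exact penalization and optimality conditions for constrained directional Pareto efficiency*, Pure Appl. Funct. Anal. **5** (2020), 533–553.

[2] T. Chelmuş, M. Durea and E. A. Florea, *Directional Pareto efficiency: concepts and optimality conditions*, J. Optim. Theory Appl. **182** (2019), 336–365.

[3] N. D. Cuong, A. Y. Kruger and N. H. Thao, *Extremality of families of sets and set-valued optimization*, arXiv:2407.20473.

[4] E. A. Florea and D. E. Maxim, *Directional openness for epigraphical mappings and optimality conditions for directional efficiency*, Optimization **70** (2021), 321–344.

[5] G. Haeser and D. O. dos Santos, *A simple proof of existence of Lagrange multipliers*, arXiv:2402.05335.

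[6] A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.

[7] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly **80** (1973), 922–925.

[8] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vol. I: Basic Theory, Vol. II: Applications, Springer, Berlin, 2006.

[9] X. Y. Zheng and K. F. Ng, *The Lagrange multiplier rule for multifunctions in Banach spaces*, SIAM J. Optim. **17** (2006), 1154–1175.
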